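\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\begin{document}

\title[R\'enyi families in the quantum test spectrum]{R\'enyi families through every point\\ of the quantum test spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every additive and monotone divergence of $d$ finite-dimensional quantum states with a common support is a barycentre over a set of special divergences, the test spectrum. Each element of this set extends a classical multivariate R\'enyi divergence and thus has an order. We ask whether it also belongs to a R\'enyi family, that is, a family of such elements of all orders in $(0,\infty]$ which is continuous and non-decreasing in the order. We give a non-constructive proof that it always does. For pairs of positive definite states it follows that every additive and monotone quantum extension of the Kullback-Leibler divergence, or of one R\'enyi divergence of positive finite order, is a member of a continuous non-decreasing family of such extensions. Continuity cannot be improved to differentiability. We also show that the fibres of the quantum test spectrum over the classical one are path-connected and vary continuously. Consequently, the test spectrum is path-connected and is the closure of the set of extreme divergences.
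\end{abstract}

\maketitle

\section{Introduction}

A quantum experiment is a tuple $x=(x_1,\ldots,x_d)$ of states on one system. In this work the system is finite dimensional and the states have a common support. A {\it divergence} is a real function of experiments which is additive under tensor products and does not increase when a channel is applied to all the states. For probability vectors, the basic examples are the multivariate R\'enyi divergences
\begin{equation}\label{eq:classical}
D^\gamma_\alpha(x)=\frac1{\alpha-1}\log\sum_i x_1(i)^\alpha\prod_{\ell=2}^d x_\ell(i)^{(1-\alpha)\gamma_\ell}.
\end{equation}
Here $\gamma=(\gamma_2,\ldots,\gamma_d)$ is a probability vector and $\alpha\in(0,\infty]$ is the {\it order}, the values $1$ and $\infty$ being understood as limits. These quantities are seldom used one order at a time. Their applications rely on the fact that $\alpha\mapsto D^\gamma_\alpha(x)$ is non-decreasing and continuous, above all at $\alpha=1$.

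Building on \cite{Fritz,MPST}, Haapasalo \cite{Haapasalo} proved that every quantum divergence is a barycentre over a compact set $\hat{\mf D}$ of special divergences, the {\it test spectrum}. Up to a positive factor and a relabelling of the states, each element of $\hat{\mf D}$ agrees with some $D^\gamma_\alpha$ on commuting states. We call the set $\mf R^\gamma_\alpha$ of the elements extending $D^\gamma_\alpha$ a {\it fibre}. The elements of order one are called derivations, those of order $\infty$ tropical, and the others temperate. The fibres can be very large, and the barycentric theorem does not say how they fit together. We therefore ask the following.
\begin{quote}
{\it Does every element of the quantum test spectrum belong to a continuous and non-decreasing family $E_\alpha\in\mf R^\gamma_\alpha$, $\alpha\in(0,\infty]$?}
\end{quote}
We call this a {\it R\'enyi family}. The general theory of preordered semirings cannot supply one: the test spectrum of the semifield of positive dual numbers consists of a single derivation \cite[Section 1]{Fritz}.

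Families of quantum divergences have usually been found by writing down a formula. The sandwiched divergences pass through the Umegaki relative entropy and are monotone for $\alpha\geq1/2$ \cite{Tomamichel}. The geometric divergences pass through the Belavkin-Staszewski relative entropy and are monotone for $\alpha\leq2$, beyond which the maximal divergences are given by another formula \cite{Rubboli}. Further families, monotone up to order two, were found in \cite{CapelCostaRico}. A recipe starting from an arbitrary relative entropy was proposed in \cite{MBV}. Its output is in general not additive, and for $\alpha<1$ and invertible states its regularization is the log-Euclidean divergence, whichever monotone relative entropy one starts from \cite{Mosonyi}.

The closest earlier work is that of Roy \cite{Roy}, who describes each fibre for $d=2$ through limits of a complex interpolation construction. He also shows that, for $d=2$, each element of order one is a pointwise limit of temperate elements along any prescribed sequence of orders tending to one \cite[Theorem B]{Roy}. That statement does not compare the approximants with each other or with their limit, and does not join them by a path.

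We prove the following for every $d\geq2$.
\begin{itemize}
\item Every element of the test spectrum, of any order, belongs to a R\'enyi family (Theorem \ref{thm:family}).
\item Every fibre is path-connected, and the fibres depend continuously on $(\gamma,\alpha)$ (Theorem \ref{thm:fibres}). Roy's approximation result is the case $d=2$, $\alpha=1$ of the second assertion.
\item The test spectrum is path-connected and is the closure of the set of extreme divergences. No smaller closed set can replace it in the barycentric theorem (Corollary \ref{cor:closure}).
\end{itemize}
For $d=2$ we deduce that any additive and monotone quantum R\'enyi divergence of one positive finite order extends to a continuous non-decreasing family of all orders (Corollary \ref{cor:bivariate}). We also show that no family through the fidelity is differentiable in the order for all pairs of states (Example \ref{ex:corner}). Our proofs establish existence and give no formula for the families.

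The method is to change the order in small steps. Strassen's spectral theorem \cite{Strassen} lets us round a divergence up or down to a given order, and identifies the least possible change with a regularized optimization over splittings of $x^{\otimes n}$. Results of this type for functionals on semirings appear in \cite{BugarVrana} and \cite[Theorem 3.9]{ALP}, and the optimizations are variants of the minimal and maximal extensions of \cite{GourTomamichel}. Building arcs from small monotone steps is an idea from the theory of compact ordered spaces \cite{Koch}. For the asymptotic spectrum of tensors, connectedness was proved in \cite{VranaZuiddam}.

The main difficulty lies at order one. The elementary bound for the cost of a step from $\beta$ to $\alpha$ is proportional to $|\alpha-\beta|/|\alpha-1|$, and these costs have a divergent sum. We gain a power of $|\alpha-1|$ by means of an approximate replacer map built from approximate matrix units. Roy \cite[Section 5 and Appendix C]{Roy} already uses approximate matrix units to raise the success probability of a transformation while controlling its effect on the reference state. We need explicit rates, uniform over all elements of order near one, and give a self-contained construction.

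Section \ref{sec:background} describes the fibres and recalls Strassen's theorem. Section \ref{sec:rounding} contains the rounding procedure and the estimates for its cost. The two main theorems are proved in Section \ref{sec:families}, and their consequences are discussed in Section \ref{sec:implications}.

\section{Background}\label{sec:background}

We fix $d\geq2$, let the index $\ell$ run over $2,\ldots,d$, and adopt the following conventions.
\begin{itemize}
\item From now on, an {\it experiment} is a $d$-tuple of positive semi-definite matrices with a common support and arbitrary traces. Experiments modulo isometries form the semiring $Q^d$ under $\oplus$ and $\otimes$.
\item Sums, inequalities, and positive maps act componentwise. Positive maps send experiments to experiments. We write $x\succeq y$ if a channel maps $x$ to $y$. For example, $x\oplus y\succeq x+y$.
\item We put $\|x\|=(\tr x_1,\ldots,\tr x_d)$ and call $w(x)=\tr x_1$ the {\it weight} of $x$. If $\|x\|=(1,\ldots,1)$, then $x$ is {\it normalized}.
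\item A {\it scalar} is an experiment $a\in\R_{>0}^d$ on $\C$. A direct sum of scalars is {\it classical}.
\item A normalized experiment of positive definite matrices on $\C^m$, $m\geq2$, is {\it faithful}. We then denote the least eigenvalue of its components by $e^{-L(x)}$. Thus $m\leq e^{L(x)}$, $x_j\leq e^{L(x)}x_k$ for all $j,k$, and $L(x\otimes y)\leq L(x)+L(y)$.
\end{itemize}
For a finite family $(y^i)$ of non-zero experiments with weights $w_i=w(y^i)$ and a real function $E$ of experiments, we define
$$
M_t\big(E(y^i)\big)=\frac1t\log\frac{\sum_iw_ie^{tE(y^i)}}{\sum_iw_i}.
$$
By continuity, $M_0$ is the weighted average and $M_\infty$ is the maximum. These means are non-decreasing in $t$.

\subsection{The fibres of the quantum test spectrum}

Fix a faithful experiment $u$ with pairwise distinct components. Every normalized $x$ satisfies $u^{\otimes n}\succeq x$ for some $n$ \cite[Lemma 16]{Haapasalo}. Let $\mf D$ be the set of divergences $D$ on normalized experiments with $D(u)=1$. It is convex and compact under pointwise convergence.

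The test spectrum $\hat{\mf D}\subseteq\mf D$ consists of two kinds of functions. The first are $\log\Phi/\log\Phi(u)$, where $\Phi$ is a homomorphism of $Q^d$ into the non-negative reals, with the ordinary sum or the maximum as addition, which is monotone in either direction and not constant on normalized experiments. The second are the monotone maps $\Delta$ with $\Delta(u)=1$ which add over direct sums and satisfy $\Delta(x\otimes y)=\Delta(x)\tr y_k+\Delta(y)\tr x_k$ for some fixed $k$. The next definition treats both kinds together.

\begin{definition}\label{def:fibre}
Let $\gamma=(\gamma_2,\ldots,\gamma_d)$ be a probability vector and $\alpha\in(0,\infty]$. The {\it fibre} $\mf R^\gamma_\alpha$ is the set of maps $E:Q^d\setminus\{0\}\to\R$ such that
\begin{itemize}
\item[(R1)] $E(x\otimes y)=E(x)+E(y)$,
\item[(R2)] $x\succeq y$ implies $E(x)\geq E(y)$,
\item[(R3)] $E(a)=\sum_\ell\gamma_\ell\log(a_1/a_\ell)$ for all scalars $a$, and
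\item[(R4)] $E\big(\bigoplus_iy^i\big)=M_{\alpha-1}\big(E(y^i)\big)$.
\end{itemize}
A {\it R\'enyi family} is a choice of $E_\alpha\in\mf R^\gamma_\alpha$ for all $\alpha\in(0,\infty]$, with $\gamma$ fixed, such that $\alpha\mapsto E_\alpha(x)$ is continuous and non-decreasing for every $x\neq0$.
\end{definition}

An element of $\mf R^\gamma_\alpha$ equals \eqref{eq:classical} on normalized classical experiments. Its value does not change when all components are multiplied by the same positive number.

\begin{lemma}\label{lem:bounds}
Let $E\in\mf R^\gamma_\alpha$ and let $y$ be a non-zero experiment.
\begin{itemize}
\item[(a)] There is a classical $c$ with $c\succeq y\succeq\|y\|$. If $y_1\leq By_\ell$ for all $\ell$, then $E(\|y\|)\leq E(y)\leq\log B$.
\item[(b)] Let $x$ be normalized with $x_1\leq Bx_\ell$ for all $\ell$, and let $0<\eta\leq1/(13B)$. If $(1-\eta)x_1\leq y_1$ and $y\leq(1+\eta)x$, then $E(y)\geq E(x)-13B\eta$.
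\end{itemize}
\end{lemma}

\begin{proof}
(a) Taking the trace gives $y\succeq\|y\|$. Restrict to the support of $y$ and let $B'>B$. For small $\varepsilon>0$, define a $d\times d$ matrix $(c_{kj})$ as follows. Its first column is $(1,1/B',\ldots,1/B')$. For $j\geq2$, put $c_{1j}=\varepsilon^2$, $c_{jj}=1$, and $c_{kj}=\varepsilon$ otherwise. As $\varepsilon\to0$, the solution of $y_k=\sum_jc_{kj}\tau_j$ tends to $\tau_1=y_1$, $\tau_\ell=y_\ell-y_1/B'$. Hence all $\tau_j$ are positive definite for small $\varepsilon$, and $y$ can be prepared from the classical experiment with entries $c_{kj}\tr\tau_j$. As $c_{1j}\leq B'c_{\ell j}$ for all $j$ and $\ell$, properties (R2)--(R4) give $E(y)\leq\log B'$.

(b) Note that $B\geq1$. Put $\theta=13B\eta$, $x'=\big((1+2\eta)x_1,(1+\theta)x_2,\ldots,(1+\theta)x_d\big)$, and $z=x'-y$. Then $\eta x_1\leq z_1\leq3\eta x_1$ and $12B\eta x_\ell\leq z_\ell\leq2x_\ell$. Thus $z$ is an experiment, and $E(z)\leq-\log4<-1$ by (a). The claim follows from
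$$
-1\leq E(x)-\theta\leq E(x')\leq\max\{E(y),E(z)\}.\qedhere
$$
\end{proof}

In particular, $0\leq E(x)\leq L(x)$ for faithful $x$, and the elements of all the fibres are locally equi-Lipschitz on the faithful experiments of each dimension. Convergence will always mean pointwise convergence on normalized experiments. Since (R1)--(R4) pass to limits, each fibre is compact, and cluster points of $E_j\in\mf R^{\gamma^j}_{\alpha_j}$ lie in $\mf R^\gamma_\alpha$ whenever $(\gamma^j,\alpha_j)\to(\gamma,\alpha)$.

\begin{lemma}\label{lem:identify}
Up to permutations of the components, the elements of $\hat{\mf D}$ are exactly the functions $E/E(u)$ with $E$ in some fibre.
\end{lemma}

\begin{proof}
Let $E\in\mf R^\gamma_\alpha$. Since $E$ is positive on some normalized classical experiment, $E(u)>0$. The required homomorphism is $we^{(\alpha-1)E}$ if $\alpha\neq1,\infty$, and $e^E$ if $\alpha=\infty$. If $\alpha=1$, then $wE$ is a derivation.

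For the converse, the classical restriction of an element of $\hat{\mf D}$ is non-zero by Lemma \ref{lem:bounds}(a). The classification of the classical test spectrum \cite[Propositions 13 and 14]{Farooq} leaves three possibilities after a permutation of the components. In the first, $\Phi$ is additive and $\Phi(a)=a_1^\alpha\prod_\ell a_\ell^{(1-\alpha)\gamma_\ell}$; take $E=(\alpha-1)^{-1}\log(\Phi/w)$. In the second, $\Phi$ turns direct sums into maxima and $\Phi(a)=\prod_\ell(a_1/a_\ell)^{c\gamma_\ell}$ with $c>0$; take $E=c^{-1}\log\Phi$.

In the third, $\Delta$ is a derivation at $w$ which equals $cD^\gamma_1$ on normalized classical experiments. Put $E(a\otimes x)=\sum_\ell\gamma_\ell\log(a_1/a_\ell)+\Delta(x)/c$ for scalars $a$ and normalized $x$. Then (R4) follows from
$\Delta\big(\bigoplus_ia^i\otimes x^i\big)=\Delta\big(\bigoplus_ia^i\big)+\sum_ia^i_1\Delta(x^i)$.
\end{proof}

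\subsection{Strassen's spectral theorem}

We use the following result of \cite{Strassen}; see also \cite[Chapter 2]{Zuiddam}.

\begin{theorem}\label{thm:Strassen}
Let $S\supseteq\N$ be a commutative semiring with a preorder $\leq$ which respects sums and products and is the usual order on $\{0,1,2,\ldots\}$. Suppose that, for all $x$ and all $y\neq0$, we have $x\leq ky$ for some $k\in\N$. Then the set of monotone homomorphisms $\phi:S\to\R_+$ is non-empty and compact. If $\phi(x)\leq\phi(y)$ for all of them, then $x^n\leq k_ny^n$ for some integers $k_n$ with $k_n^{1/n}\to1$.
\end{theorem}

\section{Changing the order of a divergence}\label{sec:rounding}

\subsection{Rounding to a given order}

Let $t\in(-1,\infty)\setminus\{0\}$ and let $E$ satisfy (R1)--(R3).

\begin{definition}
We distinguish two cases.
\begin{itemize}
\item[(U)] $E$ has {\it order at most $1+t$} if $E(\bigoplus_iy^i)\leq M_t(E(y^i))$ always holds. A {\it rounding} of $E$ is then an $E'\in\mf R^\gamma_{1+t}$ with $E'\geq E$. A {\it splitting} of $x$ is a finite family $y^i=T_i(x)$, where the $T_i$ are completely positive and $\sum_iT_i^*(I)=I$. We let $E^t(x)$ be the supremum of $M_t(E(y^i))$ over all splittings.
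\item[(D)] $E$ has {\it order at least $1+t$} if $E(\bigoplus_iy^i)\geq M_t(E(y^i))$ always holds. A {\it rounding} is then an $E'\in\mf R^\gamma_{1+t}$ with $E'\leq E$. A {\it splitting} of $x$ is a finite family of experiments with $\sum_iy^i=x$. We let $E^t(x)$ be the infimum of $M_t(E(y^i))$ over all splittings.
\end{itemize}
Zero members of splittings are discarded.
\end{definition}

An element of $\mf R^\gamma_{1+s}$ falls under (U) if $s<t$ and under (D) if $s>t$.

\begin{proposition}\label{prop:rounding}
In both cases roundings exist, and for every $x\neq0$
$$
g_t(E,x):=\min_{E'}|E'(x)-E(x)|=\lim_{n\to\infty}\Big|\frac1nE^t(x^{\otimes n})-E(x)\Big|,
$$
where the minimum runs over the roundings of $E$.
\end{proposition}

\begin{proof}
We first collect the properties of $E^t$. It satisfies (R2), and $E^t(a\otimes x)=E(a)+E^t(x)$ for scalars $a$. Trivial splittings and products of splittings show that, in case (U), $E^t\geq E$ and $E^t$ is superadditive under $\otimes$. In case (D), $E^t\leq E$ and $E^t$ is subadditive. Moreover, $E^t(1)=0$. Indeed, in case (U) each member of a splitting of $1$ has equal components, and in case (D) the mean is a non-negative quantity of the form \eqref{eq:classical}.

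Next, $E^t$ satisfies (R4) with $\alpha=1+t$. Splittings of $x'$ and $x''$ combine to one of $x'\oplus x''$, which gives one inequality. For the other, let $(y^i)$ split $x'\oplus x''$. In case (U), put $y'^i=T_i(x'\oplus0)$ and $y''^i=T_i(0\oplus x'')$, so that
$$
E(y^i)\leq E(y'^i\oplus y''^i)\leq M_t\big(E(y'^i),E(y''^i)\big).
$$
In case (D), let $y'^i$ and $y''^i$ be the diagonal blocks of $y^i$; then both inequalities are reversed. In either case $(y'^i)$ splits $x'$ and $(y''^i)$ splits $x''$, which proves (R4). Lemma \ref{lem:bounds}(a) now shows that $E^t$ is finite.

Put $F=we^{tE^t}$ and $F(0)=0$. This function adds over direct sums and is either supermultiplicative or submultiplicative, so $\bar F(x)=\lim_nF(x^{\otimes n})^{1/n}$ exists. For classical $c$ we have $F(c\otimes z)=F(c)F(z)$. Define a preorder on $Q^d$ by
$$
x\leq_Fy\quad\Longleftrightarrow\quad F(x\otimes z)\leq F(y\otimes z)\ \text{ for all }z.
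$$
It respects sums and products and is the usual order on the integers. If $c\succeq x\neq0$ with $c$ classical, then $F(x\otimes z)/F(z)$ lies between the positive numbers $F(c)$ and $F(\|x\|)$ for all $z\neq0$. Hence Theorem \ref{thm:Strassen} applies.

Let $\phi$ be a monotone homomorphism for $\leq_F$. If $F(x\otimes z)\geq bF(z)$ for all $z$, then $j\leq_Fkx$ whenever $j/k\leq b$, and so $\phi(x)\geq b$. The same holds with the inequalities reversed. Thus $\phi=F$ on scalars. Also, $\phi$ is monotone under $\succeq$ in the same direction as $F$. It follows that $E_\phi=t^{-1}\log(\phi/w)$ belongs to $\mf R^\gamma_{1+t}$.

If $F$ is supermultiplicative, we obtain $\phi\geq F$ and hence $\phi\geq\bar F$. Conversely, $j/k\leq\min_\phi\phi(x)$ implies $j^n\leq k_nk^nF(x^{\otimes n})$ by Theorem \ref{thm:Strassen}. Therefore $\min_\phi\phi(x)=\bar F(x)$. If $F$ is submultiplicative, we get in the same way $\phi\leq F$ and $\max_\phi\phi(x)=\bar F(x)$. For either sign of $t$, this says that every $E_\phi$ is a rounding and that some $E_\phi$ takes the value $\lim_n\frac1nE^t(x^{\otimes n})$ at $x$.

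Finally, (R2) and (R4) show that any rounding satisfies $E'\geq E^t$ in case (U) and $E'\leq E^t$ in case (D). Applying this to $x^{\otimes n}$, we see that no rounding does better.
\end{proof}

\begin{lemma}\label{lem:steps}
Let $x$ be faithful and $L=L(x)$.
\begin{itemize}
\item[(i)] If $E\in\mf R^\gamma_{1+s}$ and $t$ lies strictly between $0$ and $s$, then $g_t(E,x)\leq5L|1/t-1/s|$. Here $s=\infty$ is allowed.
\item[(ii)] If $E\in\mf R^\gamma_{1+s}$, and $0\leq s<t<r<\infty$ or $-1<r<t<s\leq0$, then
$$
g_t(E,x)\leq\frac{r(t-s)}{t(r-s)}\,g_r(E,x).
$$
\item[(iii)] Let $E_0\in\mf R^{\gamma^0}_{1+t}$, $E_1\in\mf R^{\gamma^1}_{1+t}$, and $0<\theta<1$. Then $E=(1-\theta)E_0+\theta E_1$ falls under {\rm(U)} if $t<0$ and under {\rm(D)} if $t>0$, and $g_t(E,x)\leq\theta L(6+5/|t|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(y^i)$ be a splitting of $x^{\otimes n}$. Its weights $w_i$ sum to one.

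(i) Suppose first that $s<t<0$. We are in case (U), so $|E(y^i)|\leq Ln$ by Lemma \ref{lem:bounds}(a), and $M_s(E(y^i))\leq nE(x)$. The function $v\mapsto vM_v(E(y^i))$ is $Ln$-Lipschitz. Hence $|t|\,|M_t-M_s|\leq2Ln|t-s|$, which gives the claim as $|s|<1$.

Now let $0<t<s$, so that we are in case (D). The vectors $(y^i,w_ie^{tE(y^i)})$ lie in a real space of dimension $dm^{2n}+1$ and are positively homogeneous in $y^i$. By Carath\'eodory's theorem for cones, we may assume that there are at most $(d+1)e^{2Ln}$ of them. Let $J=\{i\,|\,w_i\geq e^{-5Ln}\}$ and $y=\sum_{i\in J}y^i$. The other members have total weight at most $(d+1)e^{-3Ln}$, so
$$
y\leq x^{\otimes n},\qquad y_1\geq\big(1-(d+1)e^{-2Ln}\big)x_1^{\otimes n}.
$$
For large $n$, Lemma \ref{lem:bounds}(b) with $B=e^{Ln}$ gives $E(y)\geq nE(x)-1$, and $w(y)\geq1/2$. If $s<\infty$, it follows that $\sum_{i\in J}w_ie^{sE(y^i)}\geq\frac12e^{s(nE(x)-1)}$. Subadditivity of the power $t/s$ then yields
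\begin{equation}\label{eq:large}
\sum_{i\in J}w_ie^{tE(y^i)}=\sum_{i\in J}w_i^{1-t/s}\big(w_ie^{sE(y^i)}\big)^{t/s}\geq\tfrac12e^{-5Ln(1-t/s)}e^{t(nE(x)-1)}.
\end{equation}
If $s=\infty$, some $i\in J$ has $E(y^i)\geq nE(x)-1$, and the same lower bound holds. Proposition \ref{prop:rounding} gives (i).

(ii) The function $\psi(v)=\log\sum_iw_ie^{v(E(y^i)-nE(x))}$ is convex, and $\psi(s)\leq0$ by (R2) and (R4). Hence $\psi(t)\leq\frac{t-s}{r-s}\psi(r)$. The splittings for $t$ and $r$ are the same, and for $v\in\{t,r\}$ the supremum of $\psi(v)$ over them is $|v|\,|E^v(x^{\otimes n})-nE(x)|$.

(iii) The first assertion is H\"older's inequality. If $t<0$, then $|E_j(y^i)|\leq Ln$ and
$$
M_t(E(y^i))\leq M_t(E_0(y^i))+2\theta Ln\leq nE(x)+3\theta Ln.
$$
If $t>0$, reduce the number of members and define $J$ as in (i). For $i\in J$ we have $E_1(y^i)\geq\log w_i\geq-5Ln$. Apply \eqref{eq:large} to $E_0$, with $((1-\theta)t,t)$ in place of $(t,s)$. We obtain
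$$
\tfrac1nM_t(E(y^i))\geq(1-\theta)E_0(x)-5L\theta(1+1/t)-o(1),
$$
uniformly in the splitting, and $(1-\theta)E_0(x)\geq E(x)-\theta L$.
\end{proof}

\subsection{An approximate replacer map}

The replacer channel $Y\mapsto(\tr Y)x_1^{\otimes n}$ has properties (a)--(c) below with $\xi=0$, but it destroys the other components of $x^{\otimes n}$. At the price of an exponentially small $\xi$, we can control these components too. The polynomial in the proof is the one used for approximating Boolean functions with small error \cite{KLS,BCWZ}. The concentration of $x_1^{\otimes n}$ near highest weight vectors is familiar from local asymptotic normality \cite{KahnGuta}.

\begin{lemma}\label{lem:replacer}
Let $x$ be faithful and let $x_1$ have simple spectrum. There is $C>0$ with the following property. For every sufficiently small $\kappa>0$ and all $n$ sufficiently large in terms of $\kappa$, there is a completely positive map $R$ such that, with $\xi=e^{-\kappa^2n/3}$,
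\begin{itemize}
\item[(a)] $R(Y)\leq(\tr Y+\xi)\,x_1^{\otimes n}$,
\item[(b)] $R^*(Z)\leq\big(\tr(Zx_1^{\otimes n})+\xi\big)I$,
\item[(c)] $\tr(ZR(Y))\geq\tr(Y)\tr(Zx_1^{\otimes n})-\xi$, and
\item[(d)] $R(x_\ell^{\otimes n})\leq e^{C\kappa^{1/4}n}x_\ell^{\otimes n}$ for all $\ell$,
\end{itemize}
whenever $0\leq Y\leq x_1^{\otimes n}$ and $0\leq Z\leq I$.
\end{lemma}

\begin{proof}
Implied constants depend only on $x$. Let $x_1={\rm diag}(p_1,\ldots,p_m)$ with $p_1>\cdots>p_m>p_{m+1}:=0$, and put $\vartheta=\min_i(p_i-p_{i+1})$. We assume $\kappa\leq\vartheta/4$.

{\it Reduction to polynomial dimension.} We use standard facts on Schur-Weyl duality; see, e.g., \cite{Hayashi}. For a partition $\lambda$ with at most $m$ parts, let $\pi_\lambda$ be the irreducible representation of ${\rm GL}_m$ on $V_\lambda\subseteq(\C^m)^{\otimes|\lambda|}$, and let $v_\lambda$ be a unit highest weight vector. Let $f_\lambda$ be the dimension of the corresponding representation of the symmetric group. If $|\lambda|=n$, then $e^{nH(\lambda/n)-O(\log n)}\leq f_\lambda\leq e^{nH(\lambda/n)}$, where $H$ is the Shannon entropy. Define
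$$
\mc H=\bigoplus_{|\lambda|=n}V_\lambda,\qquad X_k=\bigoplus_{|\lambda|=n}f_\lambda\pi_\lambda(x_k).
$$
Then $\dim\mc H\leq(n+1)^{m^2}$, and there are channels taking $x^{\otimes n}$ to $X$ and back. Composing with them preserves (a)--(d), so it suffices to construct $R$ for $X$.

A weight of $V_\lambda$ has the form $\lambda-\beta$, where $\beta=\sum_{i<m}\beta^i(e_i-e_{i+1})$ with integers $\beta^i\geq0$. We call $h=\sum_i\beta^i$ its {\it depth}. Fix an orthonormal basis of weight vectors in each $V_\lambda$. A basis vector $a\in V_\lambda$ of depth $h$ is an eigenvector of $X_1$, and by Pinsker's inequality its eigenvalue satisfies
$$
q_a\leq e^{-n\|\lambda/n-p\|_1^2/2}\Big(\max_{i<m}\frac{p_{i+1}}{p_i}\Big)^h.
$$
Call $\lambda$ {\it typical} if $\|\lambda/n-p\|_1\leq\kappa$, and call $a$ typical if in addition $h\leq\kappa n$. The projection $\Pi$ onto the span of the typical vectors satisfies
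\begin{equation}\label{eq:tail}
\tr\big((I-\Pi)X_1\big)\leq(\dim\mc H)\,e^{-\kappa^2n/2}.
\end{equation}

For a linear map $U:V_\mu\to V_\lambda$, put
$$
\|U\|_\star=\sup\big\{\|\pi_\lambda(g)^{-1}U\pi_\mu(g)\|\ \big|\ \|g\|,\|g^{-1}\|\leq c\big\},\qquad c=e^{L(x)/2}.
$$
The supremum includes $g=I$ and $g=x_k^{1/2}$. This norm is submultiplicative, and $\|U^*\|_\star=\|U\|_\star$. For the derived representation we have $\|d\pi_\lambda(A)\|_\star\leq c^2|\lambda|\,\|A\|$.

{\it Generating the typical vectors from one vector.} Define a partition $\nu$ by $\nu_i-\nu_{i+1}=\lfloor n(p_i-p_{i+1}-\kappa)\rfloor$ and $\nu_{m+1}=0$. We claim that each typical $a\in V_\lambda$ admits $A_a:V_\nu\to V_\lambda$ with
\begin{equation}\label{eq:Aa}
A_av_\nu=a,\qquad\|A_a\|_\star\leq e^{O(\kappa\log(1/\kappa)n)}.
\end{equation}
For typical $\lambda$, the difference $\mu=\lambda-\nu$ is a partition with $|\mu|=O(\kappa n)$. Let $\iota:V_\lambda\to V_\nu\otimes V_\mu$ be the isometric intertwiner with $\iota v_\lambda=v_\nu\otimes v_\mu$, and put $J_\lambda v=\iota^*(v\otimes v_\mu)$. Then $J_\lambda v_\nu=v_\lambda$. Also $\|J_\lambda\|_\star\leq c^{|\mu|}$, because
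$$
\pi_\lambda(g)^{-1}J_\lambda\pi_\nu(g)v=\iota^*\big(v\otimes\pi_\mu(g)^{-1}v_\mu\big).
$$

To pass from $v_\lambda$ to $a$, write $e_{ij}=d\pi_\lambda(\kb ij)$. The Casimir operator $\sum_{i,j}e_{ij}e_{ji}$ is a scalar on $V_\lambda$. Evaluating it on $v_\lambda$ shows that $\sum_{i<j}e_{ji}e_{ij}$ acts on vectors of weight $\lambda-\beta$ and depth $h$ as
$$
\chi=\langle\lambda,\beta\rangle-\tfrac12\|\beta\|_2^2+h.
$$
If $1\leq h\leq\kappa n$, then $\chi\geq hn(\vartheta-\kappa)-h^2\geq hn\vartheta/2$. Any vector $v$ of this weight satisfies
$$
v=\chi^{-1}\sum_{i<j}e_{ji}(e_{ij}v),\qquad\sum_{i<j}\|e_{ij}v\|\leq m\sqrt\chi\,\|v\|,
$$
and each $e_{ij}v$ vanishes or has smaller depth. Define $U_v=\chi^{-1}\sum_{i<j}e_{ji}U_{e_{ij}v}$ recursively, starting from $U_{zv_\lambda}=zI$ for $z\in\C$. Then $U_vv_\lambda=v$. With $C_1=2m^2c^4/\vartheta$, induction on the depth gives
$$
\|U_v\|_\star\leq\|v\|\prod_{j=1}^h\Big(\frac{C_1n}j\Big)^{1/2}\leq\|v\|\Big(\frac{eC_1}\kappa\Big)^{\kappa n/2}.
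$$
Thus $A_a=U_aJ_\lambda$ satisfies \eqref{eq:Aa}.

{\it Approximating the projection onto $v_\nu$.} The operator
$$
N=d\pi_\nu\big({\rm diag}(1,\ldots,m)\big)-\sum_ii\nu_i
$$
multiplies each weight vector by its depth. Its spectrum lies in $\{0,\ldots,mn\}$, its kernel is $\C v_\nu$, and $\|N\|_\star\leq2c^2mn$. Let $k=\lceil\kappa n\rceil$ and $l=\lceil\kappa^{1/4}n\rceil$, let $T_l$ be the Chebyshev polynomial of degree $l$, and put
$$
P(z)=\frac{T_l\big(1+2(k-z)/(mn)\big)}{T_l\big(1+2k/(mn)\big)}\prod_{j=1}^k\Big(1-\frac zj\Big).
$$
Then $P(0)=1$ and $P(1)=\cdots=P(k)=0$. Recall that $|T_l|\leq1$ on $[-1,1]$ and $T_l(1+2y)\geq\frac12(1+2\sqrt y)^l$ for $y\geq0$. For integers $k<z\leq mn$ we get $|P(z)|\leq2\binom{mn}k(1+2\sqrt{\kappa/m})^{-l}$, and therefore
\begin{equation}\label{eq:Psmall}
\big\|P(N)-\kb{v_\nu}{v_\nu}\big\|\leq e^{-\kappa^{3/4}n/\sqrt m+O(\kappa\log(1/\kappa)n)}.
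\end{equation}
All roots $z_j$ of $P$ are positive, and $T_l(y)\leq(2y)^l$ for $y\geq1$. Hence
\begin{equation}\label{eq:Pgentle}
\|P(N)\|_\star\leq\prod_j\Big(1+\frac{\|N\|_\star}{z_j}\Big)\leq P(-2c^2mn)\leq e^{O(\kappa^{1/4}n)}.
\end{equation}

{\it The map.} For typical $a$ and $b$, regard $W_{ab}=A_aP(N)A_b^*$ as an operator on $\mc H$, and let
$$
\Xi_{ab}=W_{ab}-\kb ab=A_a\big(P(N)-\kb{v_\nu}{v_\nu}\big)A_b^*.
$$
The middle factor commutes with $\pi_\nu(x_1^{1/2})$, and $f_\lambda/f_{\lambda'}\leq e^{O(\kappa n)}$ for typical $\lambda,\lambda'$. For small $\kappa$, \eqref{eq:Aa}--\eqref{eq:Pgentle} thus give
$$
\|\Xi_{ab}\|,\ \|X_1^{-1/2}\Xi_{ab}X_1^{1/2}\|\leq e^{-\kappa^2n},\qquad\|X_\ell^{-1/2}W_{ab}X_\ell^{1/2}\|\leq e^{O(\kappa^{1/4}n)}.
$$
Define $R(Y)=\sum_{a,b}q_aW_{ab}YW_{ab}^*$, the sum running over typical vectors. The last bound gives (d).

Replacing $W_{ab}$ by $\kb ab$ gives the map $R_0(Y)=\tr(\Pi Y)\Pi X_1$. Note that $\sqrt{q_a}X_1^{-1/2}\kb abX_1^{1/2}=\sqrt{q_b}\kb ab$ is a contraction. For $0\leq Y\leq X_1$ and $0\leq Z\leq I$, comparing the sums term by term shows that
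$$
\big\|X_1^{-1/2}\big(R(Y)-R_0(Y)\big)X_1^{-1/2}\big\|,\ \big\|R^*(Z)-R_0^*(Z)\big\|\leq3(\dim\mc H)^2e^{-\kappa^2n}.
$$
The map $R_0$ satisfies (a) and (b) without error, and (c) with an error of at most twice the bound in \eqref{eq:tail}. For large $n$ the total error is less than $\xi$.
\end{proof}

\subsection{The cost of rounding near order one}

The following estimate is what makes the costs of small steps summable.

\begin{lemma}\label{lem:key}
Let $x$ be faithful and let $x_1$ have simple spectrum. There is a constant $K$, depending only on $x$, such that
$$
g_r(E,x)\leq K|r|^{1/12}
$$
whenever $E\in\mf R^\gamma_{1+s}$, and $0\leq s<r<\infty$ or $-1<r<s\leq0$.
\end{lemma}

\begin{proof}
As $g_r(E,x)\leq L:=L(x)$, we may assume that $\tau:=|r|$ is small. Put $\kappa=\tau^{1/3}$, let $n$ be large, and take $R$, $C$, and $\xi$ from Lemma \ref{lem:replacer}. Let $\varepsilon=(C+2)\kappa^{1/4}$. We first prove two statements about experiments $y$ of weight $w=w(y)\geq\sqrt\xi$.
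\begin{itemize}
\item[(A)] If $y=T(x^{\otimes n})$ with $T$ completely positive and trace non-increasing, then $E(y)\leq n(E(x)+\varepsilon)$.
\item[(B)] If $y\leq x^{\otimes n}$, then $E(y)\geq n(E(x)-\varepsilon)$.
\end{itemize}
Define experiments $v,v'$ of weight one and a map $S$ by
\begin{align*}
\text{(A):}\quad&v=x^{\otimes n},&&v'=y/w,&&S=T\circ R/(w+\xi),\\
\text{(B):}\quad&v=y/w,&&v'=x^{\otimes n},&&S=wR/(w+\xi).
\end{align*}
Both statements say that $E(v')\leq E(v)+n\varepsilon$. Put $\eta=2\sqrt\xi$ and $\Gamma=e^{C\kappa^{1/4}n}/\sqrt\xi$. Apply Lemma \ref{lem:replacer} with $(Y,Z)=(x_1^{\otimes n},T^*(I))$ for (A) and with $(Y,Z)=(y_1,I)$ for (B). As $w(1+\xi)\leq w+\xi$, we find that $S$ is trace non-increasing and that $z=S(v)$ satisfies
$$
z_1\leq v'_1,\qquad w(z)\geq1-\eta,\qquad z_\ell\leq\Gamma v'_\ell.
$$
We also have $\tr v_\ell\leq\Gamma$ and $e^{-Ln}v'_\ell\leq v'_1\leq e^{Ln}v'_\ell$.

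Completing $S$ to a channel gives $v\succeq z\oplus a$, where $a=\|v\|-\|z\|$ is zero or a scalar with $a_1\leq\eta$ and $a_\ell\leq\Gamma$. Since $s\geq-\tau$,
\begin{equation}\label{eq:first}
e^{-\tau E(v)}\leq e^{-\tau E(z)}+\eta^{1-\tau}\Gamma^\tau.
\end{equation}
Next, define $z'$ by $z+z'=\big((1+\eta)v'_1,2\Gamma v'_2,\ldots,2\Gamma v'_d\big)$. This is an experiment with the support of $v'$, with $w(z')\leq2\eta$, and with $z'_1\leq2e^{Ln}z'_\ell$. We have $E(z+z')\geq\Theta:=E(v')-\log(2\Gamma)$. Since $s\leq\tau$,
\begin{equation}\label{eq:second}
e^{\tau\Theta}\leq e^{\tau E(z)}+2\eta\,(2e^{Ln})^\tau.
\end{equation}
For small $\kappa$ we have $|\Theta|\leq(L+1)n$. As $\eta=2e^{-\kappa^2n/6}$ and $\tau=\kappa^3$, the last terms of \eqref{eq:first} and \eqref{eq:second} are at most $\frac12e^{-\tau(L+1)n}$. Hence $e^{\tau E(z)}\geq\frac12e^{\tau\Theta}$, and then $e^{-\tau E(v)}\leq3e^{-\tau\Theta}$. For large $n$ this gives
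$$
E(v')\leq E(v)+\log(2\Gamma)+\tau^{-1}\log3\leq E(v)+n\varepsilon,
$$
which proves (A) and (B).

Now let $(y^i)$ be a splitting of $x^{\otimes n}$. If $r>0$, call $i$ {\it bad} when $E(y^i)>n(E(x)+\varepsilon)$. By (R4), the direct sum of the bad members violates the conclusion of (A), so their total weight is less than $\sqrt\xi$. They contribute at most $\sqrt\xi\,e^{rLn}\leq1$ to $\sum_iw_ie^{rE(y^i)}$. The whole sum is thus at most $2e^{rn(E(x)+\varepsilon)}$.

If $r<0$, call $i$ bad when $E(y^i)<n(E(x)-\varepsilon)$. By (R2) and (R4), the sum of the bad members violates the conclusion of (B), so their total weight is again less than $\sqrt\xi$. Lemma \ref{lem:bounds}(a) and H\"older's inequality give
$$
\sum_{i\text{ bad}}w_ie^{rE(y^i)}\leq\sum_{i\text{ bad}}w_i^{1-\tau}\prod_\ell(\tr y^i_\ell)^{\tau\gamma_\ell}\leq\xi^{(1-\tau)/2}\leq e^{rLn}.
$$
The whole sum is thus at most $2e^{rn(E(x)-\varepsilon)}$. In both cases Proposition \ref{prop:rounding} yields $g_r(E,x)\leq\varepsilon=(C+2)|r|^{1/12}$.
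\end{proof}

\section{Paths in the quantum test spectrum}\label{sec:families}

The best rounding in Proposition \ref{prop:rounding} may depend on $x$. To control all experiments at once, we consider a sequence $x^{(1)},x^{(2)},\ldots$ of faithful experiments, dense among those of each dimension, and numbers $\epsilon_i>0$ with $\sum_i\epsilon_iL(x^{(i)})\leq1$. Put
$$
\Lambda(E)=\sum_i\epsilon_iE(x^{(i)}),\qquad\delta(E,E')=\sum_i\epsilon_i\big|E(x^{(i)})-E'(x^{(i)})\big|.
$$
By Lemma \ref{lem:bounds}, convergence in $\delta$ is pointwise convergence for elements of the fibres. If $E$ and $E'$ are comparable, then $\delta(E,E')=|\Lambda(E)-\Lambda(E')|$. Let $G_t(E)$ be the least $\delta$-distance from $E$ to a rounding of order $1+t$.

\begin{lemma}\label{lem:uniform}
The estimates of Lemma \ref{lem:steps} hold with $G_t(E)$ and $G_r(E)$ in place of $g_t(E,x)$ and $g_r(E,x)$, and with $L=1$. The $x^{(i)}$ and $\epsilon_i$ can be chosen so that, in addition,
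\begin{equation}\label{eq:Holder}
G_r(E)\leq C_0|r|^{1/24}
\end{equation}
for all $E$ and $r$ as in Lemma \ref{lem:key}, with one constant $C_0$.
\end{lemma}

\begin{proof}
The product $z^{(N)}=\bigotimes_i(x^{(i)})^{\otimes\lfloor N\epsilon_i\rfloor}$ is finite, and $L(z^{(N)})\leq N$. Uniformly over elements of the fibres and their convex combinations,
$$
\big|E(z^{(N)})/N-\Lambda(E)\big|\leq\sum_i\min\{\epsilon_i,1/N\}L(x^{(i)})\to0.
$$
Hence $G_t(E)=\lim_Ng_t(E,z^{(N)})/N$, which proves the first claim.

By successive small perturbations, choose the dense sequence so that the first component of each product $x^{(1)}\otimes\cdots\otimes x^{(j)}$ has simple spectrum. Let $K_j\geq j$ be an increasing sequence of constants for these products in Lemma \ref{lem:key}, and put $\epsilon_i=2^{-i}K_i^{-1}(1+L(x^{(i)}))^{-1}$. If $|r|^{-1/24}<K_1$, then $G_r(E)\leq1\leq K_1|r|^{1/24}$. Otherwise, choose $j$ with $K_j\leq|r|^{-1/24}<K_{j+1}$ and take a rounding $E'$ which is optimal for the $j$th product. The differences $E'(x^{(i)})-E(x^{(i)})$ all have the same sign, so
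$$
\delta(E,E')\leq K_j|r|^{1/12}+\sum_{i>j}\epsilon_iL(x^{(i)})\leq|r|^{1/24}+K_{j+1}^{-1}\leq2|r|^{1/24}.\qedhere
$$
\end{proof}

We keep this choice of $\delta$ fixed.

\subsection{Existence of R\'enyi families}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:family}
Let $\beta\in(0,\infty]$ and $E\in\mf R^\gamma_\beta$. There is a R\'enyi family $(E_\alpha)_{\alpha\in(0,\infty]}$ with $E_\beta=E$.
\end{theorem}

\begin{proof}
We first extend an element of order $1+s_0$ over the closed interval $J$ between $s_0$ and some $t_0\in(-1,\infty)\setminus\{0\}$, in two situations. In each of them there is a continuous monotone function $h$ on $J$ such that
\begin{equation}\label{eq:h}
G_t(E')\leq|h(t)-h(s)|
\end{equation}
whenever $s,t\in J$, $t$ comes after $s$ on the way from $s_0$ to $t_0$, and $E'\in\mf R^\gamma_{1+s}$.

{\it Towards order one.} Here $t_0$ lies strictly between $0$ and $s_0$. By Lemma \ref{lem:steps}(i) and Lemma \ref{lem:uniform}, we may take $h(t)=5/t$.

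{\it Away from order one.} Here $0\leq s_0<t_0$ or $t_0<s_0\leq0$. Choose $b>0$ with $(1+b)t_0>-1$, and use Lemma \ref{lem:steps}(ii) with $r=(1+b)t$. Since $|r-s|\geq b|t|$, \eqref{eq:Holder} gives
$$
G_t(E')\leq\frac{(1+b)|t-s|}{b|t|}\,C_0|r|^{1/24}=C'|t-s|\,|t|^{-23/24}.
$$
As $|s|<|t|$, we may take $h(t)=24C'|t|^{1/24}$.

In either situation, consider a finite subset of $J$ containing $s_0$. Start from the given element and pass through the subset, taking a nearest rounding at each step. By \eqref{eq:h} and the monotonicity of $h$, the resulting elements satisfy
\begin{equation}\label{eq:chain}
E_{1+s}\leq E_{1+t},\qquad\delta(E_{1+s},E_{1+t})\leq|h(t)-h(s)|
\end{equation}
for all $s<t$ in the subset. These are closed conditions on the non-empty compact space $\prod_{t\in J}\mf R^\gamma_{1+t}$. By the finite intersection property, they can be met on all of $J$ with the prescribed value at $s_0$. The family so obtained is non-decreasing and continuous on $J$.

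We now concatenate such pieces. If $\beta=1$, extend $E$ away from order one in both directions, over successive intervals exhausting $(0,\infty)$. The family is monotone and pointwise bounded, so it converges as $\alpha\to\infty$. The limit lies in $\mf R^\gamma_\infty$ and completes the family.

If $\beta\neq1$, extend $E$ towards order one over successive intervals exhausting the orders strictly between $\beta$ and $1$. By monotonicity the family converges as $\alpha\to1$, and the limit $E_1$ lies in $\mf R^\gamma_1$. Extend $E_1$ to the other side of order one and, if $\beta<\infty$, extend $E$ away from order one, both as in the previous paragraph.
\end{proof}

\subsection{Connectedness and continuity of the fibres}

The same steps let us move inside a fibre and change $\gamma$.

\begin{theorem}\label{thm:fibres}
Let $\gamma$ be a probability vector and $\alpha\in(0,\infty]$.
\begin{itemize}
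\item[(a)] The fibre $\mf R^\gamma_\alpha$ is non-empty and path-connected.
\item[(b)] If $(\gamma^j,\alpha_j)\to(\gamma,\alpha)$, then $\mf R^\gamma_\alpha$ is exactly the set of limits of convergent sequences $E_j\in\mf R^{\gamma^j}_{\alpha_j}$.
\end{itemize}
\end{theorem}

\begin{proof}
The map $x\mapsto w(x)^{-1}\sum_\ell\gamma_\ell\tr\big(x_1(\log x_1-\log x_\ell)\big)$ belongs to $\mf R^\gamma_1$, so all fibres are non-empty by Theorem \ref{thm:family}.

We need the following mixing step. There is $C_\alpha$ such that, for $E\in\mf R^\gamma_\alpha$, $\tilde E\in\mf R^{\tilde\gamma}_\alpha$, and $0<\theta<1$, some $E'\in\mf R^{(1-\theta)\gamma+\theta\tilde\gamma}_\alpha$ satisfies
\begin{equation}\label{eq:mix}
\delta(E,E')\leq C_\alpha\theta,\qquad E'\leq(1-\theta)E+\theta\tilde E,
\end{equation}
with the second inequality reversed if $\alpha<1$. For $\alpha=1$, the mixture itself will do. For $\alpha\neq1,\infty$, Lemmas \ref{lem:steps}(iii) and \ref{lem:uniform} give the claim with $C_\alpha=7+5/|\alpha-1|$. For $\alpha=\infty$, round $E$ and $\tilde E$ down to order $1+t$, moving them by at most $5/t$. Then apply the finite case and take a cluster point as $t\to\infty$.

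(a) Let $\alpha\geq1$ and let $E^*$ minimize $\Lambda$ on the fibre. We join an arbitrary $E$ in the fibre to $E^*$. Iterating \eqref{eq:mix} with $\tilde E=E^*$ and $\theta=1/N$ gives $E^{N,0}=E,E^{N,1},\ldots$ in the fibre with
$$
\delta(E^{N,k},E^{N,k+1})\leq C_\alpha/N,\qquad E^{N,k}\leq E^*+(1-1/N)^k(E-E^*).
$$
As $N\to\infty$, the maps $\tau\mapsto E^{N,\lfloor N\tau\rfloor}$ have a cluster point in the compact space $(\mf R^\gamma_\alpha)^{[0,\infty)}$. It is a Lipschitz path starting at $E$ whose value at $\tau$ is at most $E^*+e^{-\tau}(E-E^*)$. Any cluster point of this path as $\tau\to\infty$ is at most $E^*$, and hence equals $E^*$ by minimality of $\Lambda(E^*)$. Thus the path converges to $E^*$. For $\alpha<1$, use a maximizer of $\Lambda$ and reverse the order inequalities.

(b) We have already noted that all such limits lie in $\mf R^\gamma_\alpha$. Conversely, let $E\in\mf R^\gamma_\alpha$. For large $j$ we can write $\gamma^j=(1-\theta_j)\gamma+\theta_j\tilde\gamma^j$ with probability vectors $\tilde\gamma^j$ and $0<\theta_j\to0$. By \eqref{eq:mix}, there are $E'_j\in\mf R^{\gamma^j}_\alpha$ converging to $E$. The functions $h$ in \eqref{eq:chain} do not depend on $\gamma$ or on the starting element. Hence there are $E_j\in\mf R^{\gamma^j}_{\alpha_j}$ with $\delta(E_j,E'_j)\to0$.
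\end{proof}

\section{Implications for barycentres and quantum R\'enyi divergences}\label{sec:implications}

According to \cite[Theorems 7 and 14]{Haapasalo}, every element of $\mf D$ is the barycentre of a probability measure on the compact set $\hat{\mf D}$, all extreme points of $\mf D$ lie in $\hat{\mf D}$, and all temperate elements are extreme. The test spectrum also contains non-extreme points, such as proper mixtures of distinct derivations of the same component. These cannot be removed if the set is to remain closed.

\begin{corollary}\label{cor:closure}
For every $d\geq2$, the test spectrum $\hat{\mf D}$ is path-connected and its temperate part is dense. Thus
$$
\hat{\mf D}=\overline{{\rm ext}\,\mf D},
$$
and no proper closed subset of $\hat{\mf D}$ carries barycentric decompositions of all divergences.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:identify}, a R\'enyi family gives a continuous path $\alpha\mapsto E_\alpha/E_\alpha(u)$ in $\hat{\mf D}$. By Theorem \ref{thm:family}, every element is therefore a limit of temperate elements and is joined to a derivation. The derivations at a fixed trace $x\mapsto\tr x_k$ form a convex set. A temperate element with $\Phi(a)=(a_1\cdots a_d)^{1/d}$ belongs to a fibre for every choice of the first component, so it is joined to all $d$ of these convex sets. This proves path-connectedness. For the last claim, recall that an extreme point of a compact convex set is the barycentre of no regular probability measure other than its point mass.
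\end{proof}

For $d=2$, the density statement also follows from \cite[Theorem B]{Roy}, since the tropical elements are then max-relative entropies. In this case there is only one $\gamma$, and we drop it from the notation. Theorem \ref{thm:family} then has a consequence which does not mention the test spectrum.

\begin{corollary}\label{cor:bivariate}
Let $0<\beta<\infty$. Let $D$ be a function on pairs of finite-dimensional positive definite states which is additive under tensor products, satisfies the data-processing inequality, and equals the R\'enyi divergence of order $\beta$ on commuting pairs. Then there are functions $D_\alpha$, $\alpha\in(0,\infty]$, with the same three properties at order $\alpha$, such that $D_\beta=D$ and $\alpha\mapsto D_\alpha(\rho\|\sigma)$ is continuous and non-decreasing for every pair.
\end{corollary}

\begin{proof}
If $\beta=1$, then $D$ is a limit of elements of the fibres $\mf R_\alpha$ as $\alpha\to1$ by \cite[Theorem B]{Roy}. Hence $D\in\mf R_1$, and Theorem \ref{thm:family} applies.

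If $\beta\neq1$, then $D=\int E\,d\mu(E)$ for a Borel probability measure $\mu$ on $\mf R_\beta$ \cite[Proposition 2.3]{Roy}. Through their values at the $x^{(i)}$, the R\'enyi families form a closed subset of the Polish space $C\big((0,\infty],\R^\N\big)$. Evaluation at $\beta$ maps this subset continuously onto $\mf R_\beta$ by Theorem \ref{thm:family}. The Jankov-von Neumann theorem \cite[Theorem 18.1]{Kechris} gives a universally measurable right inverse $E\mapsto(E_\alpha)_\alpha$. Put $D_\alpha=\int E_\alpha\,d\mu(E)$. Continuity follows by dominated convergence from $0\leq E_\alpha(x)\leq L(x)$, and the other properties are preserved by integration.
\end{proof}

Classically, $\alpha\mapsto(\alpha-1)D_\alpha$ is moreover smooth and convex. Neither property can be added to Theorem \ref{thm:family} or Corollary \ref{cor:bivariate}.

\begin{example}\label{ex:corner}
Consider the fidelity divergence $-2\log\|\rho^{1/2}\sigma^{1/2}\|_1$, which lies in $\mf R_{1/2}$. Let $(D_\alpha)$ be any family through it as in Corollary \ref{cor:bivariate}, and put $\psi(\alpha)=(\alpha-1)D_\alpha(\rho\|\sigma)$. For $1/2\leq\alpha<1$, let
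$$
\varphi_{\rho,\sigma}(\alpha)=\log\tr\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha.
$$
Pinching $\rho^{\otimes n}$ by $\sigma^{\otimes n}$ gives classical pairs whose values of $(\alpha-1)D_\alpha/n$ converge to $\varphi_{\rho,\sigma}(\alpha)$ \cite[Proposition 4.12]{Tomamichel}. Thus $\varphi_{\rho,\sigma}$ is convex. Data processing, applied to this pinching and to the one with the states exchanged, gives
$$
\psi(\tfrac12+h)\leq\varphi_{\rho,\sigma}(\tfrac12+h),\qquad\psi(\tfrac12-h)\leq\varphi_{\sigma,\rho}(\tfrac12+h)
$$
for $0\leq h\leq1/4$, with equality at $h=0$.

For pure states with $\tr(\rho\sigma)=c\in(0,1)$, both $\varphi_{\rho,\sigma}(\alpha)$ and $\varphi_{\sigma,\rho}(\alpha)$ equal $\alpha\log c$. For nearby positive definite states, both functions are therefore smaller at $3/4$ than at $1/2$. Fix such a pair. By convexity there is $b>0$ with
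$$
\psi(\tfrac12\pm h)\leq\psi(\tfrac12)-bh,\qquad0\leq h\leq\tfrac14.
$$
Hence $\psi$ is not differentiable at $1/2$ and is not convex.
\end{example}

\section{Conclusions}

For finite-dimensional experiments with a common support, the quantum test spectrum is a continuous family of path-connected fibres over the classical one, and a R\'enyi family passes through each of its points. In particular, additivity and data processing already force a quantum extension of the Kullback-Leibler divergence to be both the increasing and the decreasing limit of a continuous family of additive and monotone R\'enyi divergences.

Several questions remain. Our families come from a compactness argument, and we do not know whether they can be chosen to depend continuously on the prescribed element. Example \ref{ex:corner} shows that some elements admit no family for which $(\alpha-1)E_\alpha$ is convex, and it would be interesting to determine which elements do. Finally, our estimates depend on the least eigenvalue of the states, so experiments with differing supports would need another argument.

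\end{document}
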